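# Exact Euler Steps from Convex Order: A Deterministic Strassen Theorem for Marginal-Preserving Velocity Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a weighted divergence-free field to the velocity of a generative flow preserves its marginals but changes the law produced by an Euler step. Affine corrections reach only a thin set of targets, restricted by parity and eigenvalue pairing. We ask which laws are reached exactly by locally Lipschitz corrections, which still generate unique flows. In every dimension $d\ge2$, we characterize the interior of this reachable set by strict convex order. For a source at rest, this is a deterministic form of Strassen's theorem, with a divergence-free displacement in place of a martingale. In the plane, Lipschitz regularity cannot be improved to $C^1$. For Gaussian steps we also decide the boundary, through the roots of a quadratic matrix pencil. For diffusion and rectified-flow paths, a step between positive noise levels can be made exact if and only if the affine hull of the data is not a line.

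## 1 Why Nonlinear Corrections Matter

Suppose the flow $\dot X_t=v_t(X_t)$ has densities $\rho_t$. If $\operatorname{div}(\rho_tu_t)=0$, then $v+u$ transports the same densities, although its Euler step generally has a different output. Obzherin and Khrulkov (2026) use this freedom to make single steps exact. They classify affine corrections of elliptical laws and shell-preserving corrections of radial laws. In both families an odd dimension is an obstruction, and affine rotations can add variance only in equal pairs.

Which obstructions remain when every correction with a well-defined flow is allowed?

**A simple example: four targets in three dimensions.** Start from $\mathcal N(0,I_3)$ at an instant when $v_t=0$. Consider centered Gaussian targets with covariances
$$
\operatorname{diag}(2,2,1),\qquad \operatorname{diag}(2,3,1),\qquad \operatorname{diag}(2,2,2),\qquad \operatorname{diag}(2,1,1).
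$$
An affine correction reaches only the first. Adding independent noise would reach all four. We show that locally Lipschitz corrections reach the first three exactly, and that no finite-energy correction reaches the fourth.

A rapidly oscillating divergence-free field imitates centered noise. By itself, this gives only approximate transport, with Lipschitz constants that diverge as the error vanishes. The main work is to obtain equality of laws with a field that is Lipschitz on every bounded set.

**What we hold fixed.** The marginal path, the Euler update and the time grid are prescribed. The correction is deterministic and may depend on the grid.

**Contributions.**

1. **Exact reachability.** A positive continuous density is stably reachable by locally Lipschitz corrections if and only if it strictly dominates the output of some smooth correction in convex order. In the plane, such a density can be unreachable by $C^1$ corrections.
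2. **Gaussian classification.** An explicit necessary and sufficient test covers all finite-energy corrections and arbitrary anisotropy.
3. **Diffusion steps.** We determine the data laws for which steps between positive noise levels can be made exact. They include every finite data set that is not collinear.

## 2 What It Means to Reach a Law

Throughout, $d\ge2$ and probability laws have finite second moments. Fix a time $t$ and a step $h\ne0$. Assume that $\rho=\rho_t$ is a smooth positive density on $\mathbb R^d$ and that $v=v_t\in L^2(\rho)$ is smooth.

A *gauge* is a field $u\in L^2(\rho)$ with $\operatorname{div}(\rho u)=0$. Gauges form a linear space, so we absorb $h$ into $u$. The available *step maps* are
$$
T=b+u,\qquad b(x)=x+hv(x),
$$
and $T$ *reaches* the law $T_\#\rho$. Locally Lipschitz gauges chosen at the nodes of a grid extend to one time-dependent field whose unique flow has the prescribed marginals (Proposition 2). We can therefore study each step separately.

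Let $\mathcal C$ be the class of smooth, convex, globally Lipschitz functions. Convex order $\mu\preceq_{\rm cx}\nu$ means that $\int\varphi\,d\mu\le\int\varphi\,d\nu$ for all $\varphi\in\mathcal C$, or equivalently for all convex $\varphi$. We call the order *strict*, written $\mu\prec_{\rm cx}\nu$, if some positive continuous function $a$ satisfies
$$
\int\varphi\,d\nu-\int\varphi\,d\mu\ \ge\ \int a\,\Delta\varphi\,dx\qquad(\varphi\in\mathcal C).\tag{1}
$$
The function $a$ may decay arbitrarily fast.

A positive continuous density $\nu$ is *stably reachable* if there is a positive continuous function $\epsilon\le\nu/2$ with the following property. Every continuous probability density $\nu'$ that has the mean of $\nu$ and satisfies $|\nu'-\nu|\le\epsilon$ is reached by a locally Lipschitz step map. In particular, $\nu$ itself is reached. The mean is held fixed because no gauge changes it.

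## 3 Which Laws Can One Step Reach?

Take first $v=0$. For $\varphi\in\mathcal C$ we have $\varphi(x+u)\ge\varphi(x)+\nabla\varphi(x)\cdot u$, and the last term has mean zero. Every reachable law therefore dominates $\rho$ in convex order. Strassen's theorem realizes any such law by a martingale, which must be random unless the two laws agree. Under strict order, a deterministic gauge suffices.

**Exactness result.** A positive continuous density $\nu$ is stably reachable if and only if $m_\#\rho\prec_{\rm cx}\nu$ for some smooth step map $m$. When $v=0$, the condition is $\rho\prec_{\rm cx}\nu$ (Theorem 10).

**How approximation becomes equality.** We define the map on successive cubical shells. On each shell, a smooth oscillation produces roughly the right law. A finer piecewise affine field folds space and turns this weak approximation into a pointwise upper bound on the density. The remaining error has zero mass and zero mean, so the next shell can absorb it. Each bounded set is modified finitely many times, and the final output is a probability density bounded above by $\nu$. It must equal $\nu$.

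**The folds can be necessary.** There are smooth positive densities $\rho\prec_{\rm cx}\nu$ on $\mathbb R^2$ for which no $C^1$ gauge satisfies $(\mathrm{id}+u)_\#\rho=\nu$ (Proposition 11).

## 4 When Is a Gaussian Target Reachable?

For a Gaussian path with covariances $\Sigma_t\succ0$, the uncorrected step must already give the right mean. Centering and whitening then reduce the problem to $\rho=\mathcal N(0,I)$, $b(x)=Ax$ and the target $\mathcal N(0,\Sigma_\star)$, where
$$
A=I+\tfrac h2\Sigma_t^{-1/2}\dot\Sigma_t\Sigma_t^{-1/2},\qquad \Sigma_\star=\Sigma_t^{-1/2}\Sigma_{t+h}\Sigma_t^{-1/2}.
$$
Define
$$
\Gamma(\lambda)=\lambda^2I-2\lambda A+\Sigma_\star.\tag{2}
$$

**Classification result.** The target is reachable if and only if $\Gamma(\lambda)\succeq0$ for all real $\lambda$ and the number of nonreal roots of $\det\Gamma$ is not two. Whenever it is reachable, a locally Lipschitz gauge suffices (Theorem 12).

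The first condition says that $|\xi^\top A\xi|\le(\xi^\top\Sigma_\star\xi)^{1/2}$ for unit vectors $\xi$. Obzherin and Khrulkov list this directional test as necessary for affine exactness. It is far from sufficient in that class, since an exact step $x\mapsto Fx$ forces $\det\Gamma(\lambda)=\det(\lambda I-F)^2$ to be a perfect square. For nonlinear gauges, its strict form is sufficient.

When $A=cI$, the classification reads
$$
\Sigma_\star\succeq c^2I\quad\text{and}\quad\operatorname{rank}(\Sigma_\star-c^2I)\ne1.
$$
The exclusion of rank one is all that remains of the parity and pairing conditions.

## 5 From Convex Order to Diffusion Samplers

Let $Y$ be the data and $Z$ an independent standard Gaussian. Consider the diffusion path $X_t=Y+tZ$ with decreasing $t$, or the rectified-flow path $X_t=tY+(1-t)Z$ with increasing $t$. In both cases the usual Euler step is $b(x)=\mathbb E[X_{t+h}\mid X_t=x]$, so its output lies below the target in convex order. The order is strict when the data affinely span $\mathbb R^d$.

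**Diffusion result.** A step between two positive noise levels can be made exact if and only if the affine hull of the data is not one-dimensional. The correction can be chosen locally Lipschitz. A final step to zero noise can also be made exact when $Y$ has a positive continuous density (Theorem 13).

**Scope and relation to earlier work.** These are existence results. The construction uses the exact laws and gives no useful bound on the growth of the local Lipschitz constants. Appendix F compares it with martingale transport, prescribed-Jacobian equations and straight-line flows.

## 6 Conclusions

Strict convex order describes the interior of the set of laws that one Euler step reaches with a locally Lipschitz correction. For Gaussian and diffusion steps, the additional obstruction on the boundary is a deficit confined to one direction. We do not classify boundary targets for general laws, and we do not decide whether smooth corrections suffice when $d\ge3$.

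## References

- L. Ambrosio, N. Gigli and G. Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
- A. Claustre, H. Negrel, C. Boyer, K. Nadjahi and E. Vanden-Eijnden (2026). Gaussian flow-matching schedules: implications for sampling and training. arXiv:2609.25839.
- B. Dacorogna and J. Moser (1990). On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7.
- C. de Boor, K. Höllig and S. Riemenschneider (1993). *Box Splines*. Springer.
- H. De March and N. Touzi (2019). Irreducible convex paving for decomposition of multidimensional martingale transport plans. *Ann. Probab.* 47.
- I. Fonseca and S. Müller (1999). $\mathcal A$-quasiconvexity, lower semicontinuity, and Young measures. *SIAM J. Math. Anal.* 30.
- R. Greene and K. Shiohama (1979). Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. *Trans. Amer. Math. Soc.* 255.
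- M. Gromov (1986). *Partial Differential Relations*. Springer.
- C. Hanselka and R. Sinn (2019). Positive semidefinite univariate matrix polynomials. *Math. Z.* 292.
- J. Moser and A. Veselov (1991). Discrete versions of some classical integrable systems and factorization of matrix polynomials. *Comm. Math. Phys.* 139.
- M. Nutz, R. Wang and Z. Zhang (2022). Martingale transports and Monge maps. arXiv:2209.14432.
- E. Obzherin and V. Khrulkov (2026). Finite-step geometry of marginal-preserving velocity fields in generative flows. arXiv:2610.37936.
- A. Schioppa and T. Salimans (2026). Covariance-aware sampling for diffusion models. arXiv:2605.13910.
- V. Strassen (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.
- L. Tartar (1979). Compensated compactness and applications to partial differential equations. In *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV*.
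- P. Tsimpos, D. Sharp and Y. Marzouk (2026). One-shot generative flows: existence and obstructions. arXiv:2604.15439.
- R. Zhang and X. Zheng (2026). When does flow matching identify the coupling? arXiv:2612.50449.

---

# Supplementary Material

**Notation and scope.** The assumptions of Section 2 remain in force, and densities are identified with their measures. We write $B_R$ for the closed ball about the origin, $|D|$ for volume, $|x|_\infty$ for the maximum norm and $\nabla T$ for the Jacobian matrix. A *mollifier* is a smooth, even probability density supported in $B_1$.

## A Gauges, Convex Functions, and Plans

**Lemma 1 (Basic properties).** Let $u$ be a gauge.

(a) If $\varphi$ is smooth and $|\nabla\varphi|\le C(1+|x|)$, then $\int\nabla\varphi\cdot u\,d\rho=0$. In particular, $\int u\,d\rho=0$ and $\int(x_iu_j+x_ju_i)\,d\rho=0$.

(b) If $u_2=\dots=u_d=0$, then $u=0$.

(c) If $u$ is locally Lipschitz, then $\rho u=\sum_kJ_k$ is a locally finite sum of compactly supported, Lipschitz, divergence-free fields.

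*Proof.* For (a), test against $\varphi(x)\chi(x/R)$ with a cutoff $\chi$. The cutoff error is at most $C\int_{|x|\ge R}(1+|x|)|u|\,d\rho$, which tends to zero. For (b), $\rho u_1$ is integrable and independent of $x_1$.

For (c), put $J=\rho u$ and
$$
\Xi_{ij}(x)=\int_0^1s^{d-2}\bigl(J_i(sx)x_j-J_j(sx)x_i\bigr)\,ds.
$$
This matrix is skew and locally Lipschitz. Its row divergence is $\int_0^1\partial_s[s^{d-1}J(sx)]\,ds=J$, as one checks for smooth $J$ and extends by mollification. Let $\chi_k\in C_c^\infty$ equal one on $B_k$. The field $\operatorname{Div}(\chi_k\Xi)=\chi_kJ+\Xi\nabla\chi_k$ is Lipschitz, compactly supported, divergence-free and equal to $J$ on $B_k$. Take successive differences. ∎

**Proposition 2 (Extension in time).** On a compact time interval, let the probability densities $\rho_s>0$ and the fields $v_s$ be smooth in $(s,x)$, solve the continuity equation, and satisfy $\iint|v_s|^2\rho_s<\infty$. Locally Lipschitz gauges given at finitely many nodes extend to gauges $u_s$ that are locally Lipschitz in $(s,x)$. The unique flow of $v+u$ exists for almost every initial point and has marginals $\rho_s$.

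*Proof.* At a node $t$, use Lemma 1(c) and set
$$
\rho_su_s=\sum_k\zeta\bigl((s-t)/\epsilon_k\bigr)J_k.
$$
Here $\zeta\in C_c^\infty(-1,1)$, $\zeta(0)=1$, and the numbers $\epsilon_k\downarrow0$ are smaller than the node spacing. The sum is locally finite in $x$, and it is finite for $s\ne t$. If the $\epsilon_k$ decrease fast enough, then $\iint|u_s|^2\rho_s<\infty$. Add the contributions of all nodes.

Now apply Proposition 8.1.8 of Ambrosio et al. (2008). It states that a narrowly continuous probability solution of the continuity equation, for a locally Lipschitz field $w$ with $\iint|w_s|\rho_s<\infty$, is transported by the flow of $w$. That flow is global for almost every initial point. ∎

**Lemma 3 (Control by the Laplacian).** Given $R>0$ and a positive continuous $a$, there is $C$ such that
$$
|\mathbb E\varphi(U)-\mathbb E\varphi(U')|\le C\,\mathbb E|U-U'|\int a\,\Delta\varphi
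$$
for all $\varphi\in\mathcal C$ and all $B_R$-valued random vectors $U,U'$ with equal means.

*Proof.* Subtract the tangent plane at the origin, so that $\varphi\ge0=\varphi(0)$. The spherical mean $\bar\varphi(r)$ is convex and nondecreasing, with $\bar\varphi(0)=0$. For $r\le3R$, the divergence theorem gives
$$
\bar\varphi(r)\le3R\,\bar\varphi'(3R)=C_R\int_{B_{3R}}\Delta\varphi.
$$
This bounds $\int_{B_{3R}}\varphi$ by a multiple of $\int a\Delta\varphi$. The sub-mean inequality gives such a bound for $\varphi$ on $B_{2R}$, and convexity then gives one for $|\nabla\varphi|$ on $B_R$. ∎

**Definition (Plans).** Let $m\in L^2(\rho)$ be continuous. A *plan over $m$ on $D$* is a Borel function $p\ge0$ on $D\times\mathbb R^d$ with $\iint|y|p<\infty$ and
$$
\int p(x,y)\,dy=\rho(x),\qquad\int y\,p(x,y)\,dy=\rho(x)m(x)\quad\text{for a.e. }x\in D.
$$
Its *target* is $y\mapsto\int_Dp(x,y)\,dx$. A plan on $\mathbb R^d$ is *positive* if it is lower semicontinuous in $y$ and bounded away from zero on compact sets.

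**Lemma 4 (Strict order gives a positive plan).** If $\nu$ is a positive continuous density and $m_\#\rho\prec_{\rm cx}\nu$, then some positive plan over $m$ has target $\nu$.

*Proof.* Put $\mu=m_\#\rho$ and $\mu_j=m_\#(\rho1_{B_j})$ for $j\ge1$. Let $\eta_j$ be an even, continuous, compactly supported probability density that is positive on $B_j$. With $a$ as in (1), Lemma 3 gives
$$
\int\varphi\,d(\mu_j*\eta_j-\mu_j)\le C_j\int a\Delta\varphi.
$$
Choose $c_j>0$ with $\sum c_j\le1$, $\sum c_jC_j\le1$ and $c_j\,\mu_j*\eta_j\le2^{-j}\min(1,\nu)$. Then
$$
\mu'=\mu-\sum_jc_j\mu_j,\qquad\nu'=\nu-\sum_jc_j\,\mu_j*\eta_j
$$
are nonnegative and have equal mass. Moreover, $\nu'$ is continuous and $\mu'\preceq_{\rm cx}\nu'$.

Strassen's (1965) theorem provides probability kernels $\kappa_z$ with mean $z$ and $\int\kappa_z\,d\mu'(z)=\nu'$. Define
$$
\pi_x=\rho(x)\Bigl(1-\sum_jc_j1_{B_j}(x)\Bigr)\kappa_{m(x)},\qquad q(x,y)=\rho(x)\sum_jc_j1_{B_j}(x)\,\eta_j(y-m(x)).
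$$
The measures $\pi_x+q(x,y)\,dy$ have the required masses, means and target. The function $q$ is bounded away from zero on compact sets.

It remains to smooth $\pi_x$. Take a locally finite partition of unity $\chi_i\in C_c^\infty$, $i\ge1$, and mollifiers $\omega_i$. The density $p'(x,\cdot)=\sum_i(\chi_i\pi_x)*\omega_i$ is continuous in $y$ and has the mass and mean of $\pi_x$. Its integral over $x$ is $\nu'+e$, where
$$
e=\sum_i\bigl[(\chi_i\nu')*\omega_i-\chi_i\nu'\bigr]
$$
is continuous with zero mass and zero mean. Choose $\omega_i$ so narrow that the $i$th term has absolute value at most $2^{-i-1}\inf_{x\in[0,1]^d}q(x,y)$ at every $y$. Then $p=p'+q-1_{[0,1]^d}(x)e(y)\ge q/2$ is the required plan. ∎

## B Oscillations and Folds

### B.1 Weak approximation of a plan

**Lemma 5 (Oscillating gauges).** Let $p$ be a plan over $m$ on a bounded open set $D$, with bounded support. There are uniformly bounded gauges $u_k\in C_c^\infty(D)$ such that $(\mathrm{id},m+u_k)_\#(\rho1_D)\to p$ weakly.

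*Proof.* Let $\sum_i\lambda_i\delta_{z_i}$ be a finitely supported centered probability, $O$ a bounded open set and $\epsilon>0$. We claim that some divergence-free $U\in C_c^\infty(O)$ takes values within $\epsilon$ of the convex hull of the $z_i$, and equals $z_i$ on disjoint open sets of volume at least $(1-\epsilon)\lambda_i|O|$.

For two points $s_1e,s_2e$ with $|e|=1$, choose a unit vector $\xi\perp e$. Choose a smooth periodic function $S$ whose derivative lies between $s_1$ and $s_2$ and equals $s_i$ on nearly the fraction $\lambda_i$ of a period. This is possible because the mean is zero. Let $\chi\in C_c^\infty(O;[0,1])$ equal one on most of $O$, and put $\psi=n^{-1}\chi S(n\,\xi\cdot x)$. For large $n$, the divergence-free field
$$
U=(\xi\cdot\nabla\psi)e-(e\cdot\nabla\psi)\xi=\chi S'(n\,\xi\cdot x)\,e+O(1/n)
$$
proves the claim. For more points, merge two into their barycenter and use induction. Then add the two-point field inside the open set assigned to that barycenter.

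Cover most of $D$ by finitely many small disjoint open cubes $Q\subset D$, and pick $x_Q\in Q$. Under $p$, the conditional law of $y-m(x)$ given $x\in Q$ is centered and supported in a fixed ball. Discretize it by collapsing small cells to their barycenters, and apply the claim to obtain $U_Q$. The field $u=\sum_Q\rho(x_Q)U_Q/\rho$ is a gauge. As the diameters and all the errors tend to zero, uniform continuity of $m$ and $\rho$ gives the convergence. ∎

### B.2 Piecewise affine fields with invertible derivative

Here "piecewise" refers to finitely many polyhedral pieces.

**Lemma 6 (Building blocks).** There is a finite-dimensional space $\mathcal V$ of continuous, piecewise affine, divergence-free fields supported in $[-\frac14,\frac54]^d$ with the following property. Near every point of $[0,1]^d$, some member of $\mathcal V$ is affine with invertible derivative.

*Proof.* A box spline with $d+2$ directions, any $d$ of which are independent, is nonzero, compactly supported, piecewise quadratic and $C^1$ (de Boor et al., 1993, Chapter I). Let $\psi$ be one, for example with directions $e_1,\dots,e_d$, $(1,\dots,1)$ and $(1,2,\dots,d)$. Then $W=(\partial_2\psi,-\partial_1\psi,0,\dots,0)$ is nonzero, continuous, compactly supported, piecewise affine and divergence-free. After a translation, its derivative near zero is a constant traceless matrix $N_0\ne0$.

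For invertible $L$, the field $LW(L^{-1}x)$ has the same properties, with derivative $LN_0L^{-1}$ near zero. These conjugates span a nonzero ideal of the simple Lie algebra $\mathfrak{sl}_d(\mathbb R)$, so they span all traceless matrices. Some linear combination of the fields therefore has the cyclic permutation matrix as its derivative near zero. Shrink its support by a dilation. Take the span of finitely many translates, centered in $[0,1]^d$, whose affine neighborhoods cover the cube. ∎

**Meshes.** Let $I$ be a bounded interval, relatively open in $[0,\infty)$. A *mesh* is a locally finite tiling of $I$ by closed dyadic intervals, each with an *amplitude* in $\{1,\frac12,\frac14,\dots\}$. For adjacent intervals, the ratio of lengths and the ratio of amplitudes must both lie in $\{\frac12,1,2\}$.

An interval of length $\ell=2^{-j}$ determines the layer of points whose maximum norm lies in it. Tile this layer by dyadic cubes $Q=x_Q+\ell[0,1]^d$. Write $\ell_Q=\ell$, and let $\delta_Q$ be the amplitude of the interval. Give $Q$ the color $c(Q)=(j,x_Q/\ell)\bmod2$. Distinct cubes that touch have different colors. Given one field $V_c\in\mathcal V$ for each color, define
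$$
V(x)=\sum_Q\delta_Q\,V_{c(Q)}\Bigl(\frac{x-x_Q}{\ell_Q}\Bigr).\tag{3}
$$

The support of the term indexed by $Q$ lies in the layer of $Q$ and the adjacent layers. A cube in those layers that does not touch $Q$ is at distance at least $\ell_Q/2$ from $Q$ in the maximum norm. Hence only touching cubes contribute on any given cube.

It follows that $V$ is locally Lipschitz and divergence-free on $\{|x|_\infty\in I\}$, with $|V|\le C\delta_Q$ on $Q$. Each term has integral zero and the series converges in $L^1$, so $\int V=0$.

**Lemma 7 (Uniform nondegeneracy).** The fields $V_c$ can be chosen, once for all meshes, so that each cube $Q$ splits into a bounded number of closed convex polytopes $P$ on which $\nabla V=(\delta_Q/\ell_Q)N_P$. The matrices $N_P$ belong to a fixed finite set of invertible matrices.

*Proof.* On $[0,1]^d$, the rescaled field $\delta_Q^{-1}V(x_Q+\ell_Q\,\cdot)$ is determined by the colors of $Q$ and its neighbors and by their relative positions, sizes and amplitudes. There are finitely many such patterns. For each pattern, fix a subdivision into convex polytopes on which the field is affine for every choice of $(V_c)$.

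On each polytope, the determinant of the derivative is a polynomial in $(V_c)$. It is not the zero polynomial: set the fields of all other colors to zero, and choose $V_{c(Q)}$ by Lemma 6. Now choose $(V_c)$ outside these finitely many zero sets. ∎

**The density produced by one piece.** Fix a bounded region and a $C^1$ map $G$, and put $T=G+V/\rho$. On a piece $P\subset Q$,
$$
\nabla T=\frac{\delta_Q}{\ell_Q\,\rho(x_Q)}\bigl(N_P+O(\ell_Q/\delta_Q)\bigr).
$$
Suppose $\ell_Q/\delta_Q$ is below a threshold depending on $G$ and the region. Since $P$ is convex, $T$ is then injective on $P$. The measure $T_\#(\rho1_P)$ has the density $f_P$ that equals $(\rho/|\det\nabla T|)\circ T^{-1}$ on the compact set $T(P)$ and vanishes elsewhere. This density is upper semicontinuous, and
$$
f_P\le\bigl(1+O(\ell_Q/\delta_Q)\bigr)\frac{\rho(x_Q)^{d+1}|Q|}{\delta_Q^d\,|\det N_P|}\,1_{T(P)}\le C\,\frac{|Q|}{\delta_Q^{d}}.\tag{4}
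$$
We choose the threshold so that the first factor is at most two. The last constant $C$ is then independent of $G$. For maps of this form, "the output density" always means $\sum_Pf_P$.

**The standard mesh.** Fix $n\ge1$, $\delta\in2^{-\mathbb N}$ and $r\in4^{-\mathbb N}$. For $j\ge2$, *level $j$* of $(n-1,n)$ consists of the two intervals at distance between $2^{-j}$ and $2^{1-j}$ from the nearer endpoint. Give them the amplitude
$$
\min(\delta,\alpha_j),\qquad\alpha_j=2^{-\lfloor j/(2d)\rfloor},
$$
and cut every interval longer than $r$ into intervals of length $r$. This is a mesh. Since $\min(r,2^{-j})\le\sqrt r\,\alpha_j$, it satisfies $\ell_Q/\delta_Q\le\max(r/\delta,\sqrt r)$. Thus (4) applies to all its cubes when $r$ is small.

Level $j$ has volume $O(2^{-j})$, and $\alpha_j^{-d}\le2^{j/2}$. Hence, if $\alpha_j\le\delta$,
$$
\sum_{P\text{ in levels}\,\ge j}\sup f_P\le C2^{-j/2}.\tag{5}
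$$
The series $\sum_Pf_P$ therefore converges uniformly, and the output density is bounded and upper semicontinuous. The field $V$ is not Lipschitz up to the boundary of the shell. Estimate (5) will let us repair this at an arbitrarily small cost in density.

## C Exact Attainment and Its Regularity

Put $D_n=\{n-1<|x|_\infty<n\}$ and $\Omega_n=\{|x|_\infty<n\}$.

**Lemma 8 (One shell).** Let $m$ be $C^1$, and let $p$ be a plan over $m$ on $D_n$ with lower semicontinuous target $\tau$. Let $\epsilon$ be a positive continuous function. There are a gauge $u\in C_c^\infty(D_n)$ and a standard mesh such that $T=m+u+V/\rho$ sends $\rho1_{D_n}$ to a density $f\le\tau+\epsilon$.

*Proof. Step 1: regularize the plan.* Choose continuous compactly supported functions $0\le\tau_k\uparrow\tau$. Put $p_k=p\,\tau_k/\tau$, with value zero where $\tau\in\{0,\infty\}$. Then $p_k\uparrow p$ almost everywhere.

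Fix $\theta\in(0,1)$. For almost every $x$, the remainder $p(x,\cdot)-(1-\theta)p_k(x,\cdot)$ has mass $w_k(x)\to\theta\rho(x)$ and barycenter $z_k(x)\to m(x)$. With a fixed mollifier $\omega$, define
$$
\tilde p(x,y)=\begin{cases}(1-\theta)p_k(x,y)+w_k(x)\,\omega(y-z_k(x)),&|z_k(x)-m(x)|\le1,\\ \rho(x)\,\omega(y-m(x)),&\text{otherwise.}\end{cases}
$$
This is a plan over $m$ with bounded support. The terms containing $\omega$ are supported in a fixed ball, and their contribution to the target is at most
$$
\|\omega\|_\infty\Bigl(\int w_k+\rho\{x\in D_n:|z_k-m|>1\}\Bigr)\longrightarrow\|\omega\|_\infty\,\theta\,\rho(D_n).
$$
Taking $\theta$ small and then $k$ large makes the target at most $\tau_k+\epsilon/4$.

Convolve in $y$ with a sufficiently narrow mollifier. We obtain a plan $p^*$ with bounded support that is Lipschitz in $y$, uniformly in $x$. Its target satisfies $\tau^*\le\tau_k+\epsilon/2\le\tau+\epsilon/2$.

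Let $u_i$ be the gauges given by Lemma 5 for $p^*$. All the maps $m+u_i+V/\rho$ send $D_n$ into one compact set, on which $\epsilon$ has a positive minimum. It therefore suffices to make $\sup(f-\tau^*)$ smaller than any prescribed positive number.

*Step 2: average over the folds.* Where all cubes have side $r$ and amplitude $\delta$, we have $V(x)=\delta V^\circ(x/r)$ for a fixed $2\mathbb Z^d$-periodic field $V^\circ$. The law of $V^\circ$ on a period cell has density
$$
2^{-d}\sum_P|\det N_P|^{-1}1_{V^\circ(P)}.
$$
Replace each indicator by a nonnegative, continuous, compactly supported function equal to one near $V^\circ(P)$. Call the result $g$. Its integral can be made arbitrarily close to one. Set
$$
k_\delta(x,z)=(\rho(x)/\delta)^d\,g\bigl(\rho(x)z/\delta\bigr).
$$

Fix $\delta$ and $G=m+u_i$, and let $r\to0$. Let $j_\delta$ be the first level with $\alpha_j<\delta$. By (5), the levels $j\ge j_\delta$ contribute at most $C2^{-j_\delta/2}$ to $f$. The other levels are tiled by period cells on which $V=\delta V^\circ(\cdot/r)$, except for cubes of total volume $O(r)$. By (4), the exceptional cubes contribute $O(r\delta^{-d})$.

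On a period cell with corner $x_0$,
$$
\rho(x_0)\bigl(T(x)-G(x_0)\bigr)/\delta=V^\circ(x/r)+O(r/\delta).
$$
For small $r$, the first inequality in (4) therefore bounds the contribution of this cell by
$$
(1+o(1))\,(2r)^d\rho(x_0)\,k_\delta\bigl(x_0,y-G(x_0)\bigr).
$$
The sum over cells is a Riemann sum for a bounded, uniformly continuous integrand. Hence, uniformly in $y$,
$$
f(y)\le\int_{D_n}k_\delta\bigl(x,y-G(x)\bigr)\rho(x)\,dx+C2^{-j_\delta/2}+o(1),\tag{6}
$$
where $C$ does not depend on $i$ or $\delta$.

*Step 3: choose the parameters.* For fixed $\delta$, the functions $(x,y')\mapsto k_\delta(x,y-y')$ form a bounded equicontinuous family indexed by $y$. As $i\to\infty$, the integral in (6) thus converges, uniformly in $y$, to
$$
\iint k_\delta(x,y-y')\,p^*(x,y')\,dy'\,dx\le\Bigl(\int g\Bigr)\tau^*(y)+O(\delta).
$$
The inequality holds because $p^*$ is Lipschitz in $y$, while $k_\delta(x,\cdot)$ has integral $\int g$ and support of radius $O(\delta)$. Also $j_\delta\to\infty$ as $\delta\to0$. Choose $g$, $\delta$, $i$ and $r$, in that order. ∎

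**Theorem 9 (Positive plans can be made deterministic).** Let $m\in L^2(\rho)$ be $C^1$. If a positive plan $p$ over $m$ has target $\nu$ with finite second moment, then some locally Lipschitz gauge $u$ satisfies $(m+u)_\#\rho=\nu$.

*Proof.* Put $\nu_n(y)=\int_{\Omega_n}p(x,y)\,dx$. This function is lower semicontinuous by Fatou's lemma. Choose positive continuous functions $\epsilon_n$ with
$$
\epsilon_n(y)\le|D_{n+1}|\inf_{x\in D_{n+1}}p(x,y).\tag{7}
$$
We construct gauges $u_n\in C_c^\infty(D_n)$ and meshes on $[0,n)$ that are standard near $n$. Writing $V_n$ for the field (3) of the $n$th mesh, we require that
$$
T_n=m+u_1+\dots+u_n+V_n/\rho
$$
send $\rho1_{\Omega_n}$ to a bounded upper semicontinuous density $f_n\le\nu_n+\epsilon_n$. Start with $f_0=\nu_0=0$.

*Passing on the error.* Put $e=\nu_{n-1}-f_{n-1}$. It has zero mass, and
$$
\int y\,e(y)\,dy=\int_{\Omega_{n-1}}\rho\,(m-T_{n-1})\,dx=0.
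$$
By (7) and the induction hypothesis, $p(x,y)+e(y)/|D_n|$ is nonnegative for $x\in D_n$. It is therefore a plan over $m$ on $D_n$. Its target $\nu_n-f_{n-1}$ is lower semicontinuous.

Apply Lemma 8 with tolerance $\epsilon_n/2$ to obtain $u_n$ and a standard mesh on $(n-1,n)$. The combined output density of $\Omega_{n-1}$ and $D_n$ is at most $\nu_n+\epsilon_n/2$.

*Joining the meshes.* Both meshes accumulate at radius $n-1$. For large $j$, level $j$ on each side of this radius is a single interval of length $2^{-j}$ and amplitude $\alpha_j$. On each side, replace all the deeper levels by one closed interval of that same length and amplitude. For $n=1$ there is only one side. The result is a mesh on $[0,n)$.

The map changes only within distance $2^{1-j}$ of the interface. The cubes there have total volume $O(2^{-j})$ and amplitude $\alpha_j$, and $2^{-j}/\alpha_j\to0$. By (4), their new contribution to the density is $O(2^{-j/2})$. It is supported in a compact set independent of $j$, so it is at most $\epsilon_n/2$ for large $j$. Thus $f_n\le\nu_n+\epsilon_n$. The density $f_n$ is again a uniformly convergent sum of upper semicontinuous functions, which completes the induction.

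*The limit.* On each bounded set the maps $T_n$ eventually coincide. Their limit $T$ is locally Lipschitz and satisfies $\operatorname{div}(\rho(T-m))=0$. By (7), $f_n\le\nu_{n+1}\le\nu$ almost everywhere. Hence $T_\#(\rho1_B)\le\nu$ for every ball $B$, and so $T_\#\rho\le\nu$. Both are probability measures, so they are equal. The second moment of $\nu$ gives $T-m\in L^2(\rho)$. ∎

**Theorem 10 (Stable reachability).** For a positive continuous density $\nu$, the following are equivalent.

(i) The density $\nu$ is stably reachable.

(ii) Some smooth step map $m$ satisfies $m_\#\rho\prec_{\rm cx}\nu$.

If $v=0$, both are equivalent to $\rho\prec_{\rm cx}\nu$. In that case they hold for $\nu=\nu_0*\mathcal N(0,sI)$ whenever $\rho\preceq_{\rm cx}\nu_0$ and $s>0$.

*Proof.* Assume (ii), and let $p$ be the plan from Lemma 4. Choose a positive continuous $\epsilon\le\nu/2$ with $\epsilon(y)\le\frac12\inf_{x\in[0,1]^d}p(x,y)$. For every $\nu'$ allowed in the definition of stability, $p+1_{[0,1]^d}(x)(\nu'-\nu)(y)$ is a positive plan over $m$ with target $\nu'$. Theorem 9 gives (i).

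Assume (i), with tolerance $\epsilon$. Take a locally finite partition of unity $\chi_i\in C_c^\infty$, and choose $c_i>0$ with $\sum_ic_i|\Delta\chi_i|\le\epsilon$. Put $a=\sum_ic_i\chi_i$. The density $\nu-\Delta a$ has the mass and mean of $\nu$, so a locally Lipschitz step map $T$ reaches it. Termwise integration by parts gives
$$
\int\varphi\,d\nu-\int\varphi(T)\,d\rho=\int a\Delta\varphi\qquad(\varphi\in\mathcal C).
$$

Write $T=b+\sum_{k\ge1}J_k/\rho$ by Lemma 1(c), and mollify the $J_k$ one at a time. Each replacement preserves the mean and changes the map on a bounded set by a uniformly small amount. By Lemma 3, we can make the $k$th replacement change $\int\varphi(T)\,d\rho$ by at most $2^{-k-1}\int a\Delta\varphi$, simultaneously for all $\varphi$. We can also make it change $T$ by at most $2^{-k}$ in $L^2(\rho)$. The limit is a smooth step map whose output satisfies (1) with $a/2$. This proves (ii).

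If $v=0$, the identity is a step map, and every output dominates $\rho$ by Lemma 1(a). Hence (ii) is equivalent to $\rho\prec_{\rm cx}\nu$. Finally, with $\nu_s=\nu_0*\mathcal N(0,sI)$, Itô's formula gives
$$
\int\varphi\,d(\nu_s-\nu_0)=\tfrac12\int_0^s\!\!\int\Delta\varphi\,d\nu_{s'}\,ds'.
$$
This yields (1) with $a=\frac12\int_{s/2}^s\nu_{s'}\,ds'$. ∎

**Proposition 11 (Failure of $C^1$ regularity).** There are smooth positive densities $\rho\prec_{\rm cx}\nu$ on $\mathbb R^2$ such that no $C^1$ gauge satisfies $(\mathrm{id}+u)_\#\rho=\nu$.

*Proof.* Let $\rho$ be constant on $O=(-1,2)^2$, and let $X\sim\rho$. If $X_1\in[0,1]$, replace $X_1$ by a $\{0,1\}$-valued variable with conditional mean $X_1$. Leave everything else unchanged, and call the resulting law $\nu_0$. By Theorem 10, $\rho\prec_{\rm cx}\nu_s=\nu_0*\mathcal N(0,sI)$ for all $s>0$. Suppose that $C^1$ gauges $u^k$ reach $\nu_{s_k}$ for some sequence $s_k\to0$.

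Along a subsequence, $(X,X+u^k(X))$ converges in law, with second moments, to a coupling $(X,Y)$ of $\rho$ and $\nu_0$. The field $\bar u=\mathbb E[Y-X\mid X]$ is a gauge. Lemma 1(a) gives $\mathbb E(Y_2-X_2)^2=\mathbb EY_2^2-\mathbb EX_2^2=0$. Lemma 1(b) then gives $\bar u=0$.

The convex function $\varphi=\operatorname{dist}(\cdot,[0,1])^2$ has equal expectations at $X_1$ and $Y_1$. Its tangent inequality at $X_1$ is therefore an equality at $Y_1$, almost surely. Thus $Y_1=X_1$ when $X_1\notin[0,1]$, and $Y_1\in[0,1]$ otherwise. In the second case $Y_1\in\{0,1\}$, because $\nu_0$ gives no mass to the open strip. Consequently,
$$
\mathbb E[(Y-X)(Y-X)^\top\mid X]=c(X_1)\,e_1e_1^\top,\qquad c(s)=(s(1-s))_+.
$$

On $O$ we have $\operatorname{div}u^k=0$. In the sense of distributions on $O$,
$$
\det(I+\nabla u^k)=1-\tfrac12\sum_{i,j}\partial_i\partial_j(u_i^ku_j^k)\longrightarrow1-\tfrac12c''(x_1).
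$$
The identity is a direct computation for smooth fields and extends to $C^1$ fields by mollification. The limit equals $2$ on the open strip and has negative singular parts on the lines $x_1=0$ and $x_1=1$. For large $k$, the continuous determinant therefore takes both signs, so it vanishes at some point.

For $T=\mathrm{id}+u^k$ and small discs $B$ about that point, $|T(B)|=o(|B|)$. Since $\nu_{s_k}$ is bounded, $\rho(B)\le\nu_{s_k}(T(B))=o(|B|)$. This contradicts $\rho>0$. Hence $\nu=\nu_s$ works for every sufficiently small $s$. ∎

## D Gaussian Classification

**Theorem 12 (Gaussian reachability).** Let $\rho=\mathcal N(0,I)$, let $b(x)=Ax$ with $A$ symmetric, and let $\Sigma_\star\succ0$. The following are equivalent.

(i) Some step map reaches $\mathcal N(0,\Sigma_\star)$.

(ii) Some locally Lipschitz step map reaches it.

(iii) The pencil (2) is positive semidefinite on $\mathbb R$, and the number of nonreal roots of $\det\Gamma$, counted with multiplicity, is not two.

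*Proof.* If $T$ reaches the target, Lemma 1(a) gives
$$
\Gamma(\lambda)=\mathbb E\bigl[(\lambda X-T(X))(\lambda X-T(X))^\top\bigr]\succeq0.
$$
We may therefore assume that $\Gamma\succeq0$ on $\mathbb R$.

*Factorization.* A real symmetric matrix polynomial in one variable that is positive semidefinite on $\mathbb R$ equals $L(\lambda)L(\lambda)^\top$ for a real rectangular matrix polynomial $L$ (see Hanselka and Sinn, 2019). The diagonal entries show that here $L=\lambda L_1-L_0$, and comparing leading coefficients gives $L_1L_1^\top=I$. Put $F=L_0L_1^\top$ and $R=L_0(I-L_1^\top L_1)L_0^\top$. Then
$$
\Gamma(\lambda)=(\lambda I-F)(\lambda I-F)^\top+R,\qquad R\succeq0.\tag{8}
$$
In particular, $F-A$ is skew, so $x\mapsto Fx$ is a step map, and $\Sigma_\star=FF^\top+R$.

*Counting the roots.* Consider the $F^\top$-invariant subspaces of $\ker R$ on which $F^\top$ has only real eigenvalues. Let $H$ be one of maximal dimension, and put $E=H^\perp$. In the splitting $E\oplus H$,
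$$
F=\begin{pmatrix}F_1&F_{12}\\0&F_2\end{pmatrix},\qquad R=\begin{pmatrix}R_1&0\\0&0\end{pmatrix},
$$
where $F_2$ has real spectrum. With $\Gamma_1(\lambda)=(\lambda I-F_1)(\lambda I-F_1)^\top+R_1$, a Schur complement gives
$$
\det\Gamma(\lambda)=\det\Gamma_1(\lambda)\,\det(\lambda I-F_2)^2.
$$
Suppose that $\Gamma_1(\lambda)\xi=0$ for a real $\lambda$ and a nonzero $\xi\in E$. Then $R\xi=0$ and $F^\top\xi\in\lambda\xi+H$, so $H+\mathbb R\xi$ contradicts maximality. Hence $\Gamma_1\succ0$ on $\mathbb R$, and $\det\Gamma$ has exactly $2\dim E$ nonreal roots.

*The case $\dim E=0$.* Here $R=0$, and $x\mapsto Fx$ is exact.

*The case $\dim E\ge2$.* Since $\Gamma_1$ is monic and positive definite, $\Gamma_1-\epsilon I\succeq0$ on $\mathbb R$ for some $\epsilon>0$. Applying (8) to this pencil yields $F'$ and $R'\succeq\epsilon I$ such that $F'-F_1$ is skew and $F'F'^\top+R'=F_1F_1^\top+R_1$.

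For independent standard Gaussians $X,Z$ on $E$, the density of $(X,F'X+R'^{1/2}Z)$ is a positive plan over $F'x$. Theorem 9 gives a locally Lipschitz map $T_1$ on $E$ with output $\mathcal N(0,F_1F_1^\top+R_1)$, such that $T_1-F_1x$ is a gauge. Then
$$
T(x_E,x_H)=\bigl(T_1(x_E)+F_{12}x_H,\ F_2x_H\bigr)
$$
is a step map. Its output is a sum of two independent Gaussian vectors and has covariance $FF^\top+R$.

*The case $\dim E=1$.* Choose an orthonormal basis in which $E=\mathbb Re_1$ and $F$ is upper triangular. Then $R=R_{11}e_1e_1^\top$, and $R_{11}>0$ because $\Gamma_1\succ0$. Suppose that $Fx+u$ is exact.

We use downward induction on $j$. If $u_k=0$ for all $k>j$, Lemma 1(a) gives $\mathbb E[X_ku_j]=0$ for all $k\ge j$. Thus $u_j$ is orthogonal to $(FX)_j$, and comparing variances gives $\mathbb Eu_j^2=R_{jj}$. We obtain $u_d=\dots=u_2=0$ and $\mathbb Eu_1^2>0$. This contradicts Lemma 1(b). ∎

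## E Diffusion and Rectified-Flow Steps

Write either path of Section 5 as $X_t=\beta_tY+\sigma_tZ$, with $v_t=\mathbb E[\dot X_t\mid X_t]$. Let $k$ be the dimension of the affine hull of the support of $Y$.

**Theorem 13 (Exact denoising steps).** Suppose $0<\sigma_{t+h}<\sigma_t$. If $k\ne1$, a locally Lipschitz step map reaches $\rho_{t+h}$. If $k=1$, no step map does. A locally Lipschitz exact step also exists when $0=\sigma_{t+h}<\sigma_t$ and $Y$ has a positive continuous density.

*Proof.* Put $X=X_t$, $X'=X_{t+h}$ and $\theta=\sigma_{t+h}/\sigma_t$. For both paths,
$$
X'=\theta X+(1-\theta)Y,\qquad b(x)=\theta x+(1-\theta)\hat y(x),\qquad\hat y(x)=\mathbb E[Y\mid X=x].
$$
The map $\hat y$ is smooth, with $\nabla\hat y=\beta_t\sigma_t^{-2}\operatorname{Cov}(Y\mid X=x)\succeq0$. If $\theta=0$ and $Y$ has a positive continuous density, the density of $(X,Y)$ is a positive plan over $b$, and Theorem 9 applies. From now on let $\theta>0$.

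*The case $k=d$.* By Theorem 10, it suffices to prove $b_\#\rho\prec_{\rm cx}\rho_{t+h}$. Put $N(x,y)=(1-\theta)(y-\hat y(x))$. Then $X'=b(X)+N(X,Y)$, and the last term is conditionally centered. Taylor's formula gives, for $\varphi\in\mathcal C$,
$$
\mathbb E\varphi(X')-\mathbb E\varphi(b(X))=\mathbb E\int_0^1(1-s)\,N^\top\nabla^2\varphi\bigl(b(X)+sN\bigr)N\,ds.\tag{9}
$$
For fixed $(y,s)$, the map $x\mapsto z=b(x)+sN(x,y)$ has a symmetric Jacobian bounded below by $\theta I$. It is thus a diffeomorphism of $\mathbb R^d$, and its inverse is jointly continuous in $(z,y,s)$.

Choose a closed ball $B$ whose interior contains $d+1$ affinely independent points of the support of $Y$. Restrict the nonnegative integrand in (9) to $s\le\frac12$ and $Y\in B$, and change variables from $x$ to $z$. This bounds (9) below by
$$
\int\operatorname{tr}\bigl(\nabla^2\varphi(z)M(z)\bigr)\,dz,\qquad M(z)=\int_B\int_0^{1/2}w(z,y,s)\,NN^\top\,ds\;\mathbb P(Y\in dy).
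$$
The weight $w$ is positive and continuous, so $M$ is continuous.

At $s=0$, the point $x=b^{-1}(z)$ does not depend on $y$. For every unit vector $\xi$, one of the chosen support points therefore has $\xi\cdot N\ne0$. By continuity, $\xi^\top M(z)\xi>0$. Thus (1) holds with $a=\lambda_{\min}(M)$.

*The case $k<d$.* After a rotation, the last $d-k$ coordinates of $Y$ are constant. The corresponding coordinates of $X$ are Gaussian and independent of the others, and $b$ transports them exactly. If $k=0$, no correction is needed. If $k\ge2$, apply the preceding case in the first $k$ coordinates.

Let $k=1$, and suppose that $b+u$ is exact. For $j\ge2$, the function $b_j$ is affine in $x_j$ and already has the right law. Lemma 1(a) gives $\mathbb E(b_j+u_j)^2=\mathbb Eb_j^2+\mathbb Eu_j^2$, so $u_j=0$. Lemma 1(b) now gives $u=0$. However,
$$
\mathbb E|X'|^2-\mathbb E|b(X)|^2=(1-\theta)^2\,\mathbb E|Y-\hat y(X)|^2>0,
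$$
because every posterior law of $Y$ is equivalent to its prior, which is not a point mass. This is a contradiction. ∎

## F Attribution and Scope

**The setting is inherited.** Obzherin and Khrulkov (2026) define the reachable set and prove the affine and shellwise classifications. Their paper also contains the directional test, the moment identities in Lemma 1(a), the absence of one-dimensional gauges, the polynomial version of the potential in Lemma 1(c), and a convex-order inequality for mixtures. Their obstructions remain valid within the families they consider.

**Martingale transport.** Lemma 4 rests on Strassen (1965). Condition (1) plays the role that irreducibility plays in De March and Touzi (2019), although their results are not used. Nutz et al. (2022) refine Strassen's theorem on the line by making the source a function of the target. Here the target is a function of the source, and the martingale condition is replaced by a divergence constraint.

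**The elementary constructions are classical.** Lemma 5 is lamination for divergence-free fields (Tartar, 1979; Fonseca and Müller, 1999). Folding and piecewise affine modification belong to convex integration (Gromov, 1986). Dacorogna and Moser (1990) prescribe a Jacobian determinant, and Greene and Shiohama (1979) move volume defects to infinity along an exhaustion. Neither work constrains the divergence of the displacement. Encoding a quadratic matrix equation by a pencil, as in (8), follows an idea of Moser and Veselov (1991).

**Other routes to exact or corrected steps.** Tsimpos et al. (2026) and Claustre et al. (2026) obtain exact Euler integration for Gaussian endpoints by choosing the interpolation, which changes the marginal path. Schioppa and Salimans (2026) correct diffusion steps with covariance-dependent noise, which changes the update. Zhang and Zheng (2026) show that, for discrete data, the marginal path determines the straight-line coupling. For such data, the exact steps of Theorem 13 therefore cannot come from re-pairing the endpoints of the path.

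**What is added.** The contributions are exact attainment by locally Lipschitz gauges, the characterization of stable reachability, the planar $C^1$ obstruction, and the Gaussian and diffusion classifications (Theorems 9, 10, 12 and 13, and Proposition 11).
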